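\documentclass[twoside]{article}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nm}[1]{\left\|#1\right\|_0}
\begin{document}

\title{Sharp Rates for Supervised Predictive Classifiers under Partition Exchangeability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many test items can be classified before the simultaneous and marginal predictive probabilities under partition exchangeability cease to be equivalent. With $m$ training and $n$ test items per class, their worst-case discrepancy over all partition exchangeable sampling processes has exact order $\min\{1,n(n-1)m^{-1/3}\}$. Their ratio tends to one in probability for every such process if and only if $n=O(m^{1/6})$. When the classes have bounded likelihood ratios, the convergence holds for all labelings at once, and hence for the posterior distributions. We also find the exact order of the discrepancy for each Ewens--Pitman process with $0\le\alpha<1$. The critical test size is $m/\sqrt{\log m}$ in the Ewens case, and there is a phase transition at $\alpha=1/2$.

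\textbf{Key words}: Supervised classification; Partition exchangeability; Predictive classifier; Paintbox process; Rate of convergence
\end{abstract}

\section{Background}

A simultaneous predictive classifier labels all test items jointly. A marginal classifier treats them one at a time and is much cheaper, so it is useful to know when the two agree. For features with a known finite alphabet, Corander, Cui, Koski and Sir\'en \cite{CCKS} showed that they agree in the limit of a large training set, and Nyman et al.\ \cite{NXPC} extended this to graphical models. For an alphabet that is not known in advance, Corander, Cui and Koski \cite{CCK} built both classifiers on Kingman's partition exchangeability \cite{Kingman} and found that a difference can persist. Amiryousefi \cite{A} then considered data generated by a paintbox process. His theorem states that, for a fixed test set, the ratio of the two predictive probabilities tends to one as the training set grows. It gives neither a rate nor a mode of convergence, and it is followed by a remark that the same conclusion holds when the test set grows. Amiryousefi, Kinnula and Tang \cite{AKT} later gave a qualitative argument and simulations for a variant of the classifiers. We know of no earlier result on the joint growth of the two sample sizes in this model.

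Here we replace the theorem of \cite{A} by finite-sample upper and lower bounds of the same order. Theorem~\ref{main} shows that the equivalence holds in probability for every paintbox exactly when, in each class, the test size is at most of the order of the sixth root of the training size. Theorem~\ref{EP} gives the exact order for the Ewens--Pitman processes. It shows in particular that the remark on growing test sets fails even when the model is correctly specified. We also characterize almost sure convergence, which fails already for a fair coin. The main obstruction throughout comes from distinct species with nearly equal training counts. The question resembles the comparison of sampling with and without replacement \cite{DF}, but that obstruction is absent there, and the distribution-free threshold is a square root. Section~2 recalls the classifiers and decomposes their ratio, and Section~3 contains the probabilistic estimates and the theorems.

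\section{Supervised predictive classifiers}

There are $k$ classes. Each item has one feature, whose value is called its species. Class $c$ has a training sample $\bz^{(c)}$ of size $m_c\ge1$, and the test sample is $\bx=(x_1,\ldots,x_n)$. A labeling $S=(s_1,\ldots,s_k)$ distributes the indices $1,\ldots,n$ among the classes, and $\mathbb S$ is the set of all labelings. We write $\bx_J=(x_i)_{i\in J}$, $(a)_j=a(a+1)\cdots(a+j-1)$ and $a\wedge b=\min\{a,b\}$.

The number $k$ and a parameter $\psi>0$ are fixed. Unless stated otherwise, constants $C$ and the constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $k$ and $\psi$.

\subsection{Predictive classifiers under partition exchangeability}

For a sample $\by$ of size $N$ and $t\ge1$, let $\rho_t(\by)$ be the number of species that occur exactly $t$ times in $\by$. The Ewens sampling formula \cite{Ewens} gives this sufficient statistic the probability
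\[
\cE(\by)=\frac{N!}{(\psi)_N}\prod_{t\ge1}\Big(\frac{\psi}{t}\Big)^{\rho_t(\by)}\frac1{\rho_t(\by)!}.
\]
The simultaneous and marginal predictive probabilities, as defined in \cite{A}, are
\begin{equation}\label{SM}
\cS(S)=\prod_{c=1}^k\frac{\cE(\bz^{(c)},\bx_{s_c})}{\cE(\bz^{(c)})},
\qquad
\cM(S)=\prod_{c=1}^k\prod_{i\in s_c}\frac{\cE(\bz^{(c)},x_i)}{\cE(\bz^{(c)})}.
\end{equation}
The two marginal versions $\cM_{si}$ and $\cM_{se}$ of that paper both equal $\cM$, since the additional factors in $\cM_{se}$ are equal to one. With a uniform prior on $\mathbb S$, the two classifiers are the posterior distributions
\[
p_{\cS}(S)=\frac{\cS(S)}{\sum_{S'\in\mathbb S}\cS(S')},\qquad
p_{\cM}(S)=\frac{\cM(S)}{\sum_{S'\in\mathbb S}\cM(S')}.
\]

\subsection{Coefficient and sufficient parts}

For a symmetric function $f$ of a sample, put
\[
\Delta f(\bz;\bx)=f(\bz,\bx)-f(\bz)-\sum_i\{f(\bz,x_i)-f(\bz)\}.
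\]
With $H=\log\cE$ we have $\log\{\cS(S)/\cM(S)\}=\sum_c\Delta H(\bz^{(c)};\bx_{s_c})$. Telescoping first in $i$ and then in $j$ gives
\begin{equation}\label{tele}
\Delta f(\bz;\bx)=\sum_{i<j}\Delta f(\bz,x_1,\ldots,x_{i-1};\,x_i,x_j).
\end{equation}
As in \cite{A}, we separate the coefficient from the sufficient part. We then split the latter further and write
\[
\Delta H=\mathtt C+\mathtt A+\sum_{t\ge1}\mathtt B_t,
\]
where $\mathtt C$, $\mathtt A$ and $\mathtt B_t$ are obtained by applying $\Delta$ to $\log\{N!/(\psi)_N\}$, to $\sum_t\rho_t\log(\psi/t)$ and to $-\log\rho_t!$, respectively.

Consider one training sample $\bz$ of size $m$ and a test sample $\bx$ of size $n$. Let $m(l)$ and $n(l)$ be the counts of species $l$ in $\bz$ and $\bx$. We say that $l$ \emph{visits} the level $t\ge1$ if $m(l)\le t\le m(l)+n(l)$. A level is \emph{bad} if two distinct species visit it and at least one of them has $n(l)\ge2$. Finally, put
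\[
a(x,y)=\frac{\one\{x=y\}}{(m(x)+1)^2},\qquad
w_t(x,y)=\frac{\one\{x\ne y,\ m(x),m(y)\in\{t-1,t\}\}}{\rho_t(\bz)+1}.
\]

\begin{lemma}[Bounds for the three parts]\label{det}
For every $J\subseteq\{1,\ldots,n\}$, the parts of $\Delta H(\bz;\bx_J)$ satisfy
\[
|\mathtt C|\le \frac{Cn(n-1)}{m^2},\qquad |\mathtt A|\le C\sum_{i\ne j}a(x_i,x_j),
\]
and, if the level $t$ is not bad,
\[
1\wedge|\mathtt B_t|\le10\sum_{i\ne j}w_t(x_i,x_j).
\]
Here the sums and the notion of a bad level refer to the whole of $\bx$.
\end{lemma}

\begin{proof}
Let $g(s)=\log\{(s+1)/(s+\psi)\}$. Then $\mathtt C=\sum_{i=0}^{|J|-1}\{g(m+i)-g(m)\}$ and $|g'(s)|\le|\psi-1|/s^2$, which gives the first bound.

The part $\mathtt A$ is a sum over species. A species that occurs $h\ge1$ times in $\bz$ and $j$ times in $\bx_J$ contributes
\begin{equation}\label{old}
j\log\Big(1+\frac1h\Big)-\log\Big(1+\frac jh\Big)=\sum_{i=0}^{j-1}\log\Big(1+\frac{i}{h(h+i+1)}\Big)\in\Big[0,\frac{j(j-1)}{2h^2}\Big].
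\end{equation}
A species with $h=0$ and $j\ge1$ contributes $-\log j-(j-1)\log\psi$, whose modulus is at most $Cj(j-1)$. This gives the second bound.

If at most one species visits $t$, then $\rho_t\le1$ in all the samples involved, and $\mathtt B_t=0$. Otherwise, as $t$ is not bad, every visitor has $n(l)\le1$. Let $u$ and $u'$ be the numbers of $i\in J$ with $m(x_i)=t$ and $m(x_i)=t-1$. These $v=u+u'$ items have distinct species, and no other test item affects $\rho_t$. With $\rho=\rho_t(\bz)$ and $0\log0=0$,
\[
\mathtt B_t=-\log\frac{(\rho-u+u')!}{\rho!}-u\log\rho+u'\log(\rho+1).
\]
It suffices to show that $1\wedge|\mathtt B_t|\le10v(v-1)/(\rho+1)$. If $v\le1$, then $\mathtt B_t=0$. If $v\ge2$ and $v>\rho/2$, the right side exceeds one. If $2\le v\le\rho/2$, then $\mathtt B_t$ is a signed sum of at most $2v$ logarithms of integers in $[\rho-v,\rho+v]$. The sum becomes zero when each logarithm is replaced by $\log\rho$, and each replacement changes it by at most $2v/\rho$. Thus $|\mathtt B_t|\le4v^2/\rho\le10v(v-1)/(\rho+1)$.
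\end{proof}

\section{Asymptotic equivalence}

\subsection{Sampling from a paintbox}

\begin{definition}[Paintbox sampling]
A paintbox is a probability measure $P$ on $\mathbb R$, possibly random. We write $p(l)=P(\{l\})$. Each class $c$ has a paintbox $P_c$, and the test items have a fixed true labeling $S^*$ with class sizes $n_1,\ldots,n_k$. Given the paintboxes, all training and test items are independent, and those of class $c$ have law $P_c$.
\end{definition}

The atoms of $P$ form the discrete component of the paintbox, and the rest is its continuous component. By Kingman's theorem \cite{Kingman}, every exchangeable partition of $\mathbb N$ has the law of the partition into species of a sample from some random paintbox.

For a random variable $X$ let $\nm X=\E(1\wedge|X|)$. This functional is subadditive, and it tends to zero exactly when $X$ tends to zero in probability. We measure the discrepancy between the predictive probabilities by
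\[
d=\nm{\log\frac{\cS(S^*)}{\cM(S^*)}}.
\]

Two classical inequalities will be used. Let $N(l)$ be the count of $l$ among $N$ independent draws from a nonrandom $P$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}, applied to the jumps of the empirical distribution function, gives
\begin{equation}\label{DKW}
\PP\Big(\sup_{l\in\mathbb R}|N(l)-Np(l)|>s\Big)\le2e^{-s^2/(2N)}.
\end{equation}
If $\xi_1,\ldots,\xi_N$ are i.i.d.\ integer-valued variables with $\max_j\PP(\xi_1=j)\le1-\eta$, the Kolmogorov--Rogozin inequality \cite[Ch.~III]{Petrov} gives
\begin{equation}\label{KR}
\max_j\PP(\xi_1+\cdots+\xi_N=j)\le C(N\eta)^{-1/2}.
\end{equation}

We begin with two test items. The proof is a two-point version of the leave-one-out reasoning familiar from Good--Turing estimation \cite{Good}.

\begin{lemma}[Two test items]\label{two}
Let $(\bz,x,y)$ be a sample of size $m+2$ from a paintbox. Let $K_{m+2}$ be its number of species and $\tilde\rho_t=\rho_t(\bz,x,y)$. Let $q_t(m)$ be the probability that the level $t$ is bad for the test sample $(x,y)$. Then
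\[
\E a(x,y)\le\frac{2\E K_{m+2}}{m^2},\qquad
\E w_t(x,y)\le2q_t(m)+\one\{t=1\}\frac{\E\tilde\rho_1}{m^2}.
\]
\end{lemma}

\begin{proof}
Given $\tilde\rho$, the last two items are a uniformly chosen ordered pair among the $\nu=(m+2)(m+1)$ possible ones. In particular, they belong to the same species and this species has total count $u$ with probability $u(u-1)\tilde\rho_u/\nu$. In that case $a(x,y)=(u-1)^{-2}$, and the first bound follows.

The level $t$ is bad exactly when $x=y$, $m(x)\in\{t-2,t-1,t\}$, and another species has count $t$. Let $G_j$ be the part of this event on which $m(x)=t-j$, so that $q_t(m)=\PP(G_0)+\PP(G_1)+\PP(G_2)$. There are three contributions to $\E w_t$.

First suppose $m(x)=m(y)=t$. Condition on $P$ and $\bz$, and sum over the $\rho_t(\bz)$ species with training count $t$. Since $\sum_{l\ne l'}p(l)p(l')\le(\rho_t(\bz)-1)\sum_lp(l)^2$, this contribution is at most $\PP(G_0)$.

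Next suppose $\{m(x),m(y)\}=\{t-1,t\}$. Then $\rho_t(\bz)=\tilde\rho_t$, and the contribution is
\[
\E\frac{2t(t+1)\tilde\rho_t\tilde\rho_{t+1}}{\nu(\tilde\rho_t+1)}
\le2\,\E\frac{t(t+1)\tilde\rho_{t+1}\one\{\tilde\rho_t\ge1\}}{\nu}=2\PP(G_1).
\]

Last, suppose $m(x)=m(y)=t-1$. For $x\ne y$ this has conditional probability $t^2\tilde\rho_t(\tilde\rho_t-1)/\nu$, and then $\rho_t(\bz)+1=\tilde\rho_t-1$. The contribution is $\E[t^2\tilde\rho_t\one\{\tilde\rho_t\ge2\}]/\nu$. This is at most $2\PP(G_2)$ if $t\ge2$, and at most $\E\tilde\rho_1/m^2$ if $t=1$.
\end{proof}

For a paintbox $P$ define
\[
\gamma_P(m)=\frac1m+\sum_{l:\,p(l)>0}p(l)\min\big\{p(l),(mp(l))^{-1/2}\big\}.
\]
The minimum is at most $m^{-1/3}$, and it is $o(m^{-1/3})$ for each fixed $l$. By dominated convergence,
\begin{equation}\label{gamma}
\gamma_P(m)\le2m^{-1/3},\qquad \E\gamma_P(m)=o(m^{-1/3})\quad\text{for each fixed law of }P.
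\end{equation}

\begin{lemma}[All subsets of the test sample]\label{upper}
Let $\bz$ be a sample of size $m$ from a nonrandom paintbox $P$. Let $x_1,\ldots,x_n$ be independent of each other and of $\bz$, with laws bounded by $\Gamma P$ for some $\Gamma\ge1$. Then
\[
\nm{\max_J|\Delta H(\bz;\bx_J)|}\le C\Gamma^2n(n-1)\gamma_P(m).
\]
\end{lemma}

\begin{proof}
The left side vanishes for $n\le1$, and $\gamma_P(m)\ge1/m$. So we may assume that $2\le n\le\sqrt m$ and $m\ge4^6$, which gives $n\le m^{2/3}/4$. We first show that
\begin{equation}\label{bad}
\PP(\text{some level is bad})\le C\Gamma^2n^2\gamma_P(m).
\end{equation}
Almost surely only atoms of $P$ are repeated in $\bx$, and
\[
\E n(l)\le\Gamma np(l),\qquad \E[n(l)(n(l)-1)]\le\Gamma^2n^2p(l)^2.
\]
Call an atom light if $p(l)\le m^{-1/3}$, and heavy otherwise. The probability that a light atom is repeated in $\bx$ is at most $\Gamma^2n^2\sum_{l\text{ light}}p(l)^2$. By (\ref{DKW}), outside an event of probability $C/m$ we have $|m(l)-mp(l)|\le m^{2/3}/8$ for all $l$.

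Outside these two exceptional events, a bad level requires a heavy atom $l$ with $n(l)\ge2$ and a species $l'\ne l$ such that
\begin{equation}\label{overlap}
-n(l')\le m(l')-m(l)\le n(l).
\end{equation}
Then $m|p(l)-p(l')|\le m^{2/3}/2$, so $p(l')\ge p(l)/2$. For a given $l$ there are at most $2/p(l)$ such atoms $l'$. For each of them, (\ref{KR}) with $\eta=p(l)/2$ bounds the probability of (\ref{overlap}), given $\bx$, by $C(n(l)+n(l')+1)(mp(l))^{-1/2}$. Summing over $l'$ and averaging over $\bx$, we see that the atom $l$ contributes at most
\[
\frac{C}{\sqrt{mp(l)}}\,\E\Big[\one\{n(l)\ge2\}\Big(\frac{2(n(l)+1)}{p(l)}+n\Big)\Big]
\lesssim\frac{\Gamma^2n^2p(l)}{\sqrt{mp(l)}}.
\]
Summing over the heavy atoms proves (\ref{bad}).

For two test items at most three levels are bad. Hence (\ref{bad}) with $n=2$ and $\Gamma=1$ gives $\sum_tq_t(m)\lesssim\gamma_P(m)$. The law of $(x_i,x_j)$ is bounded by $\Gamma^2P\otimes P$, and $\tilde\rho_1\le K_{m+2}\le m+2$. Lemma~\ref{two} therefore yields
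\[
\E a(x_i,x_j)+\sum_t\E w_t(x_i,x_j)\lesssim\Gamma^2\gamma_P(m)\qquad(i\ne j).
\]
The bounds in Lemma~\ref{det} do not depend on $J$, so this estimate and (\ref{bad}) complete the proof.
\end{proof}

\subsection{Species with equal counts}

A lower bound has to exclude cancellation among the terms of $\log(\cS/\cM)$. We remove all the marginal terms by taking a mixed difference. We then use a switching argument and the second moment method.

Fix a class, omit its index, and put $N=m+n$. Let $b$ be an integer with $1\le b\le n/2$. Draw $N+2b$ items from the paintbox of this class. Divide their positions into a fixed set $W$ of size $N-2b$ and four fixed sets $U,U',V,V'$ of size $b$. Let $I$ be a set of positive integers, and let $\mathcal L$ be a set of atoms determined by the paintbox.

A pair $\{l,l'\}\subseteq\mathcal L$ of distinct atoms is a \emph{candidate} if, for some $t\in I$, each of them occurs exactly $t$ times in $W$, and together they occur exactly once in $U$, exactly once in $V$ and never in $U'\cup V'$. The candidate is \emph{split} if the occurrences in $U$ and $V$ have different species. It is \emph{isolated} if no third species occurs $t$, $t+1$ or $t+2$ times in $W\cup U\cup V$.

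\begin{lemma}[Switching]\label{switch}
Let $\lambda>0$. Suppose that the expected number of isolated split candidates is $\gtrsim\lambda$, that the expected number of candidates is $\lesssim\lambda$, and that the expected number of ordered pairs of disjoint candidates is $\lesssim\lambda^2$. Then $d\gtrsim1\wedge\lambda$, whatever the other classes are. The constant depends only on those in the hypotheses.
\end{lemma}

\begin{proof}
Write $H(U,V)$ for the value of $H$ on the items in $W\cup U\cup V$, and put
\[
D=H(U,V)-H(U',V)-H(U,V')+H(U',V').
\]
Use $m$ fixed positions of $W$ as the training sample of the class. Use the rest of $W$, one of $U,U'$ and one of $V,V'$ as its test sample. Keep the data of the other classes unchanged. This gives four variables, each with the law of $\log\{\cS(S^*)/\cM(S^*)\}$. In their alternating sum the marginal terms, the training terms and the other classes all cancel, and what remains is $D$. Hence $\nm D\le4d$.

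Let $Y$ be the number of isolated candidates, $Y_0$ the number of isolated split candidates, and $G=\{|D|\ge\frac12\log2\}$. Condition on the paintbox, and fix $\{l,l'\}\subseteq\mathcal L$, $i\in U$ and $j\in V$. Condition further on all items other than $i,j$, and on the event that the items $i,j$ have species in $\{l,l'\}$. This information determines whether $\{l,l'\}$ is an isolated candidate. Suppose that it is, with common count $t$.

The last three terms of $D$ are then the same for all four values of the items $i,j$, because $H$ depends only on the multiset of counts. In the first term, the two species contribute to $\cE$ the factor $\psi^2/\{2(t+1)^2\}$ if the candidate is split, and $\psi^2/\{t(t+2)\}$ if it is not. The two resulting values of $D$ differ by more than $\log2$, so $G$ holds in at least one of the two cases. The split case has conditional probability $2p(l)p(l')/(p(l)+p(l'))^2\le1/2$. Thus the conditional probability of $G$ is at least that of the split case.

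Summing over $\{l,l'\}$, $i$ and $j$ gives $\E[Y\one_G]\ge\E Y_0$. By the Cauchy--Schwarz inequality, $\PP(G)\ge(\E Y_0)^2/\E Y^2$. Distinct isolated candidates are disjoint, so $\E Y^2\lesssim\lambda+\lambda^2$. Hence $d\ge\frac18(\log2)\PP(G)\gtrsim1\wedge\lambda$.
\end{proof}

\begin{lemma}[Atoms of equal mass]\label{flat}
There are absolute constants $\delta\in(0,1/2]$ and $N_0$ with the following property. Let $n\ge2$, $N=m+n\ge N_0$ and $N^{-2/5}\le p\le N^{-1/3}$. Suppose that the paintbox of the class is nonrandom, has exactly $K=\lfloor\delta\sqrt{Np}\rfloor$ atoms of mass $p$, and has no other atom with mass in $(p/2,2p)$. Then
\[
d\gtrsim1\wedge\big(b^2p^{5/2}N^{1/2}\big),\qquad\text{where } b=\big\lfloor\min\{n/2,N^{1/3}\}\big\rfloor.
\]
\end{lemma}

\begin{proof}
Let $\mathcal L$ be the set of these $K$ atoms, and let $I$ be the set of integers in $[0.9Np,1.1Np]$. All $o(1)$ terms below are uniform as $N\to\infty$.

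The combined count $s$ in $W$ of two given atoms is binomial with parameters $N-2b$ and $2p$. It is even with probability $\{1+(1-4p)^{N-2b}\}/2\ge1/2$, and it lies in $[1.8Np,2.2Np]$ with probability $1-o(1)$. Given such an even $s$, the two counts are equal with probability $\binom{s}{s/2}2^{-s}\asymp(Np)^{-1/2}$. Independently, the requirement on $U,U',V,V'$ holds with probability $(2bp)^2(1-2p)^{4b-2}\asymp(bp)^2$, since $bp\le1$. A candidate is split with probability $1/2$. So the expected numbers of candidates and of split candidates are both of order
\[
\lambda=K^2(bp)^2(Np)^{-1/2}.
\]
For two disjoint pairs, the two equalities of counts are independent given the two combined counts. The requirements on $U$ and $V$ hold for both pairs with probability at most $(2bp)^4$. So the expected number of ordered pairs of disjoint candidates is $\lesssim\lambda^2$.

Now condition on the positions of the two species of a split candidate. The other $N-2t-2$ items of $W\cup U\cup V$ are independent draws from $P$ conditioned to avoid those two species. A third species $l''$ has expected count $(1+o(1))Np(l'')$ among them. If $l''\notin\mathcal L$, this is at distance more than $0.3Np$ from $[t,t+2]$. By (\ref{DKW}) and $Np^2\ge N^{1/5}$, such species destroy isolation with total probability $o(1)$. By (\ref{KR}), the atoms in $\mathcal L$ destroy it with probability at most $CK(Np)^{-1/2}\le C\delta$. For small $\delta$ and large $N_0$, the candidate is therefore isolated with conditional probability at least $1/2$. Lemma~\ref{switch} applies, and $\lambda\asymp b^2p^{5/2}N^{1/2}$.
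\end{proof}

\subsection{Convergence of simultaneous and marginal classifiers}

We can now prove the main result. The theorem of \cite{A}, read as convergence in probability, is the case of bounded $n_c$ in part (ii).

\begin{theorem}[Sharp asymptotic equivalence of the predictive probabilities]\label{main}
\leavevmode
\begin{enumerate}
\item[(i)] For all paintboxes and all sample sizes, $d\le C\sum_cn_c(n_c-1)m_c^{-1/3}$. Moreover, if $m_c+n_c\ge N_0$ for all $c$, where $N_0$ is an absolute constant, then
\[
\sup_{P_1,\ldots,P_k}d\ \asymp\ \min\Big\{1,\ \sum_{c=1}^k\frac{n_c(n_c-1)}{m_c^{1/3}}\Big\}.
\]
\item[(ii)] Consider a sequence of sample sizes along which every $m_c\to\infty$. Then $\cS(S^*)/\cM(S^*)\to1$ in probability for every fixed choice of paintboxes if and only if
\[
n_c=O(m_c^{1/6})\quad\text{for all }c.
\]
The convergence is uniform over the paintboxes if and only if $n_c=o(m_c^{1/6})$ for all $c$.
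\item[(iii)] Suppose that $P_{c'}\le\Gamma P_c$ for all $c,c'$, where $\Gamma$ is a constant. Then
\[
\nm{\max_{S\in\mathbb S}\Big|\log\frac{\cS(S)}{\cM(S)}\Big|}
+\nm{\max_{S\in\mathbb S}\Big|\log\frac{p_{\cS}(S)}{p_{\cM}(S)}\Big|}
\le C\Gamma^2n(n-1)\sum_{c=1}^k m_c^{-1/3}.
\]
For fixed paintboxes the left side tends to zero if every $m_c\to\infty$ and $n=O(\min_cm_c^{1/6})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition on the paintboxes, and apply Lemma~\ref{upper} with $\Gamma=1$ to each class and its own test items. This gives
\[
d\le C\sum_cn_c(n_c-1)\,\E\gamma_{P_c}(m_c).
\]
By (\ref{gamma}), the upper bounds in (i) and the sufficiency of both conditions in (ii) follow.

For the lower bound in (i), take a class with the largest summand and omit its index. We may assume that $n\ge2$. Apply Lemma~\ref{flat} with $p=N^{-1/3}$. The $K$ atoms have total mass at most $\delta\le1/2$, and we put the remaining mass on one further atom. We obtain $d\gtrsim1\wedge(b^2N^{-1/3})$. If $n/2\le N^{1/3}$, then $b\asymp n$ and $N\asymp m$. Otherwise $b\asymp N^{1/3}$. Hence
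\begin{equation}\label{bN}
b^2N^{-1/3}\gtrsim\min\{n^2m^{-1/3},N^{1/3}\}.
\end{equation}
This completes (i), and it also gives the criterion for uniform convergence in (ii).

Next suppose that $n/m^{1/6}$ is unbounded for some class. We construct a single paintbox for which convergence fails. By (\ref{bN}), $b^2N^{-1/3}$ is unbounded. So we can choose a subsequence of sample sizes, indexed by $j\ge1$, such that $N_j\ge N_0$ is increasing and
\[
p_j:=4^{-j}N_j^{-1/3}\ge N_j^{-2/5},\qquad
b_j^2p_j^{5/2}N_j^{1/2}=32^{-j}b_j^2N_j^{-1/3}\ge1.
\]
For each $j$ give the paintbox $\lfloor\delta\sqrt{N_jp_j}\rfloor$ atoms of mass $p_j$. The $j$th group has total mass at most $8^{-j}$. Put the remaining mass on one further atom. Since $p_{j+1}\le p_j/4$, Lemma~\ref{flat} applies for every $j$. Thus $d$ is bounded away from zero along the subsequence, which completes (ii).

For (iii), apply Lemma~\ref{upper} to the training sample of class $c$ and all $n$ test items, and sum over $c$. The first term is then at most $C\Gamma^2n(n-1)\sum_c\E\gamma_{P_c}(m_c)$. If $|\log(\cS/\cM)|\le\varepsilon$ on all of $\mathbb S$, the same bound holds for the logarithm of the ratio of the two normalizing sums. Hence $|\log(p_{\cS}/p_{\cM})|\le2\varepsilon$ on $\mathbb S$. Both assertions now follow from (\ref{gamma}).
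\end{proof}

Some relation between the classes is needed in (iii). Suppose that $P_1$ and $P_2$ are point masses at different points, and that $n$ test items of class 2 are all labeled 1. Then $\cS/\cM\to1/(n\psi^{n-1})$, which cannot equal one for both $n=2$ and $n=3$. So equivalence at the true labeling is compatible with a persistent difference between the classifiers, as found in \cite{CCK}. Our lower bounds concern the ratio $\cS/\cM$; we do not claim that (iii) is sharp for the posterior distributions.

The next result shows that convergence in probability cannot in general be strengthened.

\begin{proposition}[Almost sure convergence]
Consider one class with a nonrandom paintbox and a fixed number $n\ge2$ of test items. Let the training samples be the initial segments of one infinite sample. Then $\cS/\cM\to1$ almost surely if and only if no two atoms have the same mass.
\end{proposition}

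\begin{proof}
By (\ref{DKW}), $\sup_l|m(l)/m-p(l)|\to0$ almost surely. Suppose that the masses are distinct. They can accumulate only at zero. So each atom in the test sample has a training count that tends to infinity and eventually differs by more than $n$ from all other counts. The remaining test items are almost surely distinct and have training count zero. If there are any, the paintbox has a continuous component, and $\rho_1(\bz)\to\infty$. Hence eventually no level is bad, and the sum of the bounds in Lemma~\ref{det} tends to zero.

Suppose instead that $p(l)=p(l')>0$ with $l\ne l'$. With positive probability all test items equal $l$, and we condition on this event. By recurrence of the simple random walk, infinitely many training items with species in $\{l,l'\}$ make the two counts equal. Let $t_j\ge j$ be the common count on the $j$th such occasion. Given the order in which $l$ and $l'$ appear, the count at that time of a third atom of the same mass is a sum of $2t_j$ independent geometric variables with parameter $1/2$. By (\ref{KR}), it lies in $[t_j,t_j+n]$ with probability $O(j^{-1/2})$. There are finitely many such atoms, and all species of other masses eventually avoid this interval. So the probability that no third species has a count in $[t_j,t_j+n]$ tends to one, and almost surely this happens for infinitely many $j$. At those times $\sum_t\mathtt B_t=(1-n)\log2$, while $\mathtt C$ and $\mathtt A$ tend to zero. Thus $2^{1-n}$ is a limit point of $\cS/\cM$.
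\end{proof}

\subsection{Convergence under Ewens--Pitman sampling}

Particular paintboxes allow much larger test sets than the worst case does. Let $0\le\alpha<1$ and $\theta>-\alpha$. The Poisson--Dirichlet$(\alpha,\theta)$ paintbox is purely atomic. It divides $N$ items into any prescribed blocks, of sizes $u_1,\ldots,u_K$, with probability
\begin{equation}\label{EPPF}
\frac{\prod_{i=1}^{K-1}(\theta+i\alpha)}{(\theta+1)_{N-1}}\prod_{i=1}^K(1-\alpha)_{u_i-1};
\end{equation}
see \cite[Ch.~3]{Pitman}. The case $\alpha=0$, $\theta=\psi$ is the model on which the classifiers are built. When $\alpha=0$, the number $K_N$ of blocks is a sum of independent Bernoulli variables with means $\theta/(\theta+i)$, $0\le i<N$. In this subsection, constants may also depend on the parameters $(\alpha,\theta)$ of the classes.

\begin{lemma}[Block counts]\label{blocks}
Given that $r$ prescribed sets are blocks, the other items are partitioned according to (\ref{EPPF}) with parameters $(\alpha,\theta+r\alpha)$. Let $F_N(u_1,\ldots,u_r)$ be the expected number of ordered $r$-tuples of distinct blocks with sizes $u_1,\ldots,u_r$. For $r\le4$ and $s=\sum_iu_i\le N$,
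\begin{equation}\label{F}
F_N(u_1,\ldots,u_r)\asymp\Big(\frac{N-s+1}{N}\Big)^{\theta+r\alpha-1}\prod_{i=1}^r\mu_N(u_i),
\qquad \mu_N(u)=\frac{N^\alpha}{u^{1+\alpha}}.
\end{equation}
\end{lemma}

\begin{proof}
Expression (\ref{EPPF}) is the product of
\[
\frac{(\theta+r\alpha)_{N-s}\prod_{i=1}^{r-1}(\theta+i\alpha)}{(\theta+1)_{N-1}}\prod_{i=1}^r(1-\alpha)_{u_i-1}
\]
and the $(\alpha,\theta+r\alpha)$ probability of the remaining blocks. This proves the first assertion, which is well known. It also identifies the displayed factor as the probability that the prescribed sets are blocks. Multiply this factor by $N!/\{(N-s)!\prod_iu_i!\}$ and use $(a)_j\asymp j!\,(j+1)^{a-1}$, valid for fixed $a>0$, to obtain (\ref{F}).
\end{proof}

The mean $\mu_N(u)$ equals one at $u=N^{\alpha/(1+\alpha)}$. This is the known transition scale for block counts; see, for example, \cite{BKW}. For $\alpha>1/2$ the discrepancy turns out to be governed by counts on this scale. For $0<\alpha<1/2$ it is governed by counts of order $m/n$.

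\begin{theorem}[Exact order under Ewens--Pitman sampling]\label{EP}
Let $P_c$ be a Poisson--Dirichlet$(\alpha_c,\theta_c)$ paintbox for each $c$. If all $m_c,n_c\ge2$ and all $m_c+n_c$ are sufficiently large, then
\[
d\asymp\min\Big\{1,\sum_{c=1}^kr_{\alpha_c}(m_c,n_c)\Big\}.
\]
Consequently, as all $m_c\to\infty$, we have $\cS(S^*)/\cM(S^*)\to1$ in probability if and only if $n_c=o(n^*_{\alpha_c}(m_c))$ for all $c$. The rates and critical sizes are as follows.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c}
 & r_\alpha(m,n) & n^*_\alpha(m)\\ \hline
\alpha=0 & n/m+n^2(\log m)/m^2 & m/\sqrt{\log m}\\
0<\alpha<1/2 & n^{1+2\alpha}/m & m^{1/(1+2\alpha)}\\
\alpha=1/2 & n^2(\log m)/m & \sqrt{m/\log m}\\
1/2<\alpha<1 & n^2/m^{(2-\alpha)/(1+\alpha)} & m^{(2-\alpha)/(2+2\alpha)}
\end{array}
\]
\end{theorem}

\begin{proof}
We omit the class index when working within one class. Write $\mathtt A=\mathtt A^++\mathtt A^0$, where $\mathtt A^+$ comes from the species present in the training sample. By (\ref{old}), $\mathtt A^+\ge0$. Put $r'=r_\alpha(m,n)$ if $\alpha>0$, and $r'=n/m$ if $\alpha=0$.

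\emph{Upper bound.} We first prove that
\begin{equation}\label{rest}
\nm{\Delta H-\mathtt A^+}\lesssim r'.
\end{equation}
We may assume that $r'\le1$ and $n\le m/16$, since otherwise $r'\gtrsim1$. Put $L=\lfloor m/(8n)\rfloor$, so that $2\le L\le m/16$, and let
\[
\Sigma=\sum_{t\le L}t^2\min\{\mu_m(t),\mu_m(t)^2\}.
\]
The term $t=1$ shows that $\Sigma\ge m^\alpha$. Let $t\le L$ and $m\le m'\le m+n$. Conditioning on the block sizes as in Lemma~\ref{two}, and using (\ref{F}), we get
\[
q_t(m')\le\sum_{u=t}^{t+2}\frac{u^2}{m^2}\min\{F_{m'+2}(u),F_{m'+2}(u,t)\}
\lesssim\frac{t^2}{m^2}\min\{\mu_m(t),\mu_m(t)^2\}.
\]
For $m'$ training items and two test items, Lemmas~\ref{det} and~\ref{two} give
\[
\nm{\mathtt B_t}\lesssim q_t(m')+\one\{t=1\}m^{\alpha-2}.
\]
Applying (\ref{tele}) to each function $-\log\rho_t!$, we obtain for $n$ test items
\[
\Big\|\sum_{t\le L}\mathtt B_t\Big\|_0\lesssim\frac{n^2\Sigma}{m^2}.
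\]
The same bound holds for $|\mathtt C|$. It also holds for $\E|\mathtt A^0|$, which by the proof of Lemma~\ref{det} is at most
\[
Cn^2\,\PP(x_1=x_2,\ m(x_1)=0)\lesssim n^2F_{m+2}(2)/m^2\lesssim n^2m^{\alpha-2}.
\]
If $\alpha<1/2$, then $\Sigma\lesssim m^{2\alpha}L^{1-2\alpha}$. If $\alpha=1/2$, then $\Sigma\lesssim m\log m$. If $\alpha>1/2$, splitting the sum at $m^{\alpha/(1+\alpha)}$ gives $\Sigma\lesssim m^{3\alpha/(1+\alpha)}$. In each case $n^2\Sigma/m^2\lesssim r'$.

For $t>L$, the term $\mathtt B_t$ vanishes unless $\rho_{t-1}(\bz)+\rho_t(\bz)\ge2$ or $\rho_t(\bz,\bx)\ge2$. The probability that this happens for some $t>L$ is at most
\[
\sum_{u\ge L}\{F_m(u,u)+F_m(u,u+1)+F_{m+n}(u,u)\}
\lesssim\frac{m^{2\alpha}}{L^{1+2\alpha}}+\frac1m\lesssim\frac{n^{1+2\alpha}}m.
\]
Here, for $N\in\{m,m+n\}$, the terms with $u\le N/5$ are $\lesssim\mu_N(u)^2$. The other terms sum to at most $CN^{-2}\sum_{j=1}^N(j/N)^{\theta+2\alpha-1}\lesssim1/N$, since $\theta+2\alpha>0$. For $\alpha\le1/2$ it is clear that $n^{1+2\alpha}/m\lesssim r'$. For $\alpha>1/2$ this follows from $n\le m^{1/(1+\alpha)}$, which is a consequence of $r'\le1$. This proves (\ref{rest}).

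By (\ref{old}) and Lemma~\ref{two}, $\E\mathtt A^+\lesssim n^2\E K_{m+2}/m^2$. Summing (\ref{F}) with $r=1$ gives $\E K_{m+2}\lesssim m^\alpha$ for $\alpha>0$, and $\E K_{m+2}\lesssim\log m$ for $\alpha=0$. Since $\Sigma\ge m^\alpha$, we get $\nm{\mathtt A^+}\lesssim r_\alpha(m,n)$. Summing over the classes gives the upper bound.

\emph{Lower bound from equal counts.} Put $N=m+n$ and $\tau=N^{\alpha/(1+\alpha)}$, and let $\kappa\ge2$ be a constant chosen below. We apply Lemma~\ref{switch} with $\mathcal L$ the set of all atoms and
\[
b=\Big\lfloor\min\Big\{\frac n2,\frac{N}{40\kappa\tau}\Big\}\Big\rfloor,\qquad
I=\mathbb N\cap\Big[\kappa\tau,\frac{N}{20b}\Big],\qquad
\lambda=\sum_{t\in I}\Big(\frac{tb}N\Big)^2\mu_N(t)^2.
\]
For large $N$ we have $b\ge1$, and the right endpoint of the interval is at least $2\kappa\tau$.

Given the block sizes of all $N+2b$ items, the positions of the items are assigned uniformly at random. A candidate with count $t$ consists of two blocks of sizes $t+1,t+1$ if it is split, and $t+2,t$ otherwise. Two given blocks of these sizes form a candidate with probability $\lesssim(tb/N)^2$, because one of their items must fall in $U$ and another in $V$. In the same way, two disjoint pairs with counts $t,t'$ are both candidates with probability $\lesssim(tb/N)^2(t'b/N)^2$.

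For sizes $t+1,t+1$ the probability is also $\gtrsim(tb/N)^2$. Indeed, there are $(t+1)^2$ ways to choose an item of the first block for $U$ and an item of the second for $V$. Given that these two fall there, the other $2t$ items all fall in $W$ with probability at least $1-8tb/N\ge3/5$. The blocks in question contain at most $N/5+4$ items in total, so the first factor in (\ref{F}) is of order one. Hence the expected numbers of candidates and of split candidates are of order $\lambda$, and the expected number of ordered pairs of disjoint candidates is $\lesssim\lambda^2$.

Now condition on the two blocks of a split candidate. By Lemma~\ref{blocks}, the other $N-2t-2$ items of $W\cup U\cup V$ form an $(\alpha,\theta+2\alpha)$ partition. Its expected number of blocks of size $t$, $t+1$ or $t+2$ is at most $C\mu_N(t)\le C/\kappa$, with $C$ independent of $\kappa$. Choose $\kappa\ge2C$. The candidate is then isolated with conditional probability at least $1/2$, and Lemma~\ref{switch} gives $d\gtrsim1\wedge\lambda$.

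It remains to evaluate $\lambda=b^2N^{2\alpha-2}\sum_{t\in I}t^{-2\alpha}$. If $n/2>N/(40\kappa\tau)$, then $b\asymp N/\tau$ and $\lambda\asymp\tau\ge1$. Otherwise $b\asymp n$ and $N\asymp m$, and $\lambda$ has order
\[
\frac{b^{1+2\alpha}}N\quad(\alpha<\tfrac12),\qquad
\frac{b^2}N\log\frac{N^{2/3}}{20\kappa b}\quad(\alpha=\tfrac12),\qquad
\frac{b^2\tau^3}{N^2}\quad(\alpha>\tfrac12).
\]
In the middle case the logarithm has order $\log N$ if $b\le\sqrt N$, while $\lambda\gtrsim1$ if $b>\sqrt N$. So in all cases $1\wedge\lambda\gtrsim1\wedge r'$. Since this holds for every class,
\begin{equation}\label{ties}
d\gtrsim1\wedge\sum_cr'_c.
\end{equation}

\emph{The remaining term for $\alpha=0$.} All the variables $\mathtt A_c^+$ are nonnegative. By (\ref{rest}) and (\ref{ties}), each class therefore satisfies
\[
\nm{\mathtt A^+}\le\Big\|\sum_c\mathtt A^+_c\Big\|_0\le d+C\Big(1\wedge\sum_cr'_c\Big)\lesssim d.
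\]
It suffices to show that $\nm{\mathtt A^+}\gtrsim1\wedge(n^2m^{-2}\log m)$ when $\alpha=0$ and $m/\log m\le n\le m$. Outside this range (\ref{ties}) already gives the required bound.

Consider a species with total count $u\in[\sqrt N,N/2]$ in $(\bz,\bx)$. Given the block sizes, its test count is hypergeometric. The mean is $un/N\ge\sqrt N/(2\log m)$, and the variance is at most the mean. For large $N$, Chebyshev's inequality shows that the test count lies in $[un/(2N),3un/(2N)]$ with probability at least $1/2$. Let $Z$ be the number of such species for which this happens.

Each of these species has $m(l)\ge u/4$, and so $j=\min\{m(l),n(l)\}\ge un/(2N)\ge2$. The first $j$ terms of (\ref{old}) show that it contributes $\gtrsim j^2/u^2\gtrsim(n/m)^2$ to $\mathtt A^+$. By (\ref{F}) we have $\E Z\gtrsim\log N$, and $\E Z^2\le\E K_N^2\lesssim(\log N)^2$. The Paley--Zygmund inequality gives $\PP(Z\ge\E Z/2)\gtrsim1$. On this event $\mathtt A^+\gtrsim n^2m^{-2}\log m$, which completes the lower bound.

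The critical sizes follow by solving $r_\alpha(m,n)\to0$ for $n$.
\end{proof}

In particular, if the training sizes $m_c\ge2$ are fixed and the test sizes tend to infinity, then $d$ stays bounded away from zero, even for $\alpha_c=0$ and $\theta_c=\psi$. Test data therefore cannot take the place of training data in the theorem of \cite{A}.

Finally, the exponent $1/6$ is specific to the definition (\ref{SM}). Suppose that $\cE$ is replaced by the probability of the partition itself, which is (\ref{EPPF}) with $(\alpha,\theta)=(0,\psi)$. Its one-step ratios are the urn probabilities used in \cite{AKT}. For two test items we then have $|\Delta H|\le1/m+C\one\{x=y\}/(m(x)+1)$, and the conditioning in Lemma~\ref{two} bounds the mean of this by $C/m$. Hence (\ref{tele}) gives $d\lesssim1\wedge\sum_cn_c(n_c-1)/m_c$ for all paintboxes. Continuous paintboxes attain this order, because their log ratio is $-\sum_c\sum_{i<n_c}\log\{1+i/(m_c+\psi)\}$. For this variant, uniform equivalence thus holds exactly when $n_c=o(\sqrt{m_c})$ for all $c$.

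\begin{thebibliography}{99}

\bibitem{A} A.~Amiryousefi. Asymptotic supervised predictive classifiers under partition exchangeability. arXiv:2101.10950, 2021.

\bibitem{AKT} A.~Amiryousefi, V.~Kinnula and J.~Tang. Bayes in Wonderland! Predictive supervised classification inference hits unpredictability. arXiv:2112.01880, 2021.

\bibitem{BKW} C.~Banderier, M.~Kuba and M.~Wallner. Phase transitions of composition schemes: Mittag-Leffler and mixed Poisson distributions. \emph{Ann. Appl. Probab.} 34, 2024.

\bibitem{CCK} J.~Corander, Y.~Cui and T.~Koski. Inductive inference and partition exchangeability in classification. In \emph{Algorithmic Probability and Friends}, Lecture Notes in Computer Science 7070, 91--105. Springer, 2013.

\bibitem{CCKS} J.~Corander, Y.~Cui, T.~Koski and J.~Sir\'en. Have I seen you before? Principles of Bayesian predictive classification revisited. \emph{Stat. Comput.} 23:59--73, 2013.

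\bibitem{DF} P.~Diaconis and D.~Freedman. Finite exchangeable sequences. \emph{Ann. Probab.} 8:745--764, 1980.

\bibitem{Ewens} W.~J.~Ewens. The sampling theory of selectively neutral alleles. \emph{Theor. Popul. Biol.} 3:87--112, 1972.

\bibitem{Good} I.~J.~Good. The population frequencies of species and the estimation of population parameters. \emph{Biometrika} 40:237--264, 1953.

\bibitem{Kingman} J.~F.~C.~Kingman. The representation of partition structures. \emph{J. London Math. Soc.} (2) 18:374--380, 1978.

\bibitem{Massart} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18:1269--1283, 1990.

\bibitem{NXPC} H.~Nyman, J.~Xiong, J.~Pensar and J.~Corander. Marginal and simultaneous predictive classification using stratified graphical models. arXiv:1401.8078, 2014.

\bibitem{Petrov} V.~V.~Petrov. \emph{Sums of Independent Random Variables}. Springer, 1975.

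\bibitem{Pitman} J.~Pitman. \emph{Combinatorial Stochastic Processes}. Lecture Notes in Mathematics 1875. Springer, 2006.

\end{thebibliography}
\end{document}
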